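# Robust Least Squares When the Sources of Uncertainty Have Nested Lifetimes

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a block of measurements, the modeling error of one source may persist while that of another changes. We formulate a min-max least-squares criterion in which each of $K$ sources has a norm-bounded perturbation that is constant over prescribed sets of snapshots, called its lifetimes. When the lifetimes are nested, we show that the problem is exactly a semidefinite program, in all dimensions and for any number of sources. A solution is obtained by successive cancellation with Wiener filters, from the shortest-lived source to the longest-lived. This holds although the worst-case residual of a given estimate is NP-hard to evaluate to high accuracy. Without nesting, computing the optimal value to high accuracy is NP-hard already for two sources. For a data matrix of full column rank, ignoring the lifetimes increases the worst-case residual by a factor of at most $\sqrt{K+1}$; for odd $K\ge5$, the factor can exceed $\sqrt{K-3}$.**

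***Index Terms*—Bounded data uncertainties, robust estimation, semidefinite programming, successive cancellation.**

## I. Introduction

Consider an antenna array that receives a stationary user and a mobile user. The gains of both are known only approximately. The error in the first user's gains stays the same throughout a transmission, whereas the error in the second user's gains may change with every symbol.

The bounded data uncertainty (BDU) criterion of Sayed and Chandrasekaran [1], which extends the single-source designs of [2] and [3], lets the designer specify the size of each error. It has no place for the duration of an error. The array experiments in [1] include both extremes: the perturbations are either redrawn for each symbol pair or frozen for 300 pairs. The same symbol-by-symbol estimator is used in both. We ask what the min-max estimator becomes when each opponent must hold its perturbation for a prescribed time.

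The usual route to an exact robust least-squares design is to solve the inner maximization first. For one snapshot, this gives a regularized cost [1]–[5]. For general structured perturbations, the maximization is NP-hard, and semidefinite programs (SDPs) provide upper bounds [2], [6]. The closest exact results that we know are Beck's duality theorem for quadratic matrix programs [7] and its sequel [8], which limit the number of constraints in terms of the dimensions. The theorem in [7] already handles our inner maximum when all sources are frozen, each has one column, and there are no more sources than antennas. Several signals sharing an uncertain matrix are also treated in [9], where the mean-square error is minimized over linear estimators.

We show that this route is closed once a frozen source and a fast source are present together, since the inner maximum is then NP-hard. We nevertheless solve the min-max problem exactly for every nested pattern of lifetimes, with no rank or dimension condition. The argument constructs a receiver and a randomized strategy for the opponents whose guarantees coincide.

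Several ingredients have precedents. For a single lifetime, one of our programs is a semidefinite packing problem of the kind studied in [10], and its dual resembles the covariance fitting of [11]. That case can also be viewed as an explicit dual form of the extension property of 2-summing operators [12]. Successive cancellation is a standard receiver architecture [13]. What appears to be new is the exact treatment of several lifetimes, the min-max optimality of cancellation in order of lifetime, and the accompanying limits.

## II. The BDU Criterion and Its Block Version

### A. One Snapshot

Let $A=[A_1\ \cdots\ A_K]$ be a real $N\times n$ matrix, and let $\eta_1,\dots,\eta_K>0$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal R(\cdot)$ for the range, and $\dagger$ for the pseudo-inverse. A matrix $\delta A=[\delta A_1\ \cdots\ \delta A_K]$ is *admissible* if $\|\delta A_i\|\le\eta_i$ for all $i$. The estimator of [1] minimizes

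$$\max_{\delta A}\|(A+\delta A)x-b\|=\|Ax-b\|+\sum_i\eta_i\|x_i\|. \tag{1}$$

### B. Lifetimes

Now let $B=[b_1\ \cdots\ b_L]$ be a block of snapshots, and let $X=[x_1\ \cdots\ x_L]$, with $x_t=\mathrm{col}\{x_{1,t},\dots,x_{K,t}\}$. Each source $i$ comes with a partition $\pi_i$ of $\{1,\dots,L\}$, whose cells are its *lifetimes*. For every $v\in\pi_i$, opponent $i$ chooses one matrix $\delta A_{i,v}$ of norm at most $\eta_i$ and uses it at all $t\in v$. Let $\delta A(t)$ be the resulting perturbation at time $t$. Our problem is

$$V=\min_X J(X),\qquad J(X)^2=\max_{\{\delta A_{i,v}\}}\sum_{t=1}^L\|(A+\delta A(t))x_t-b_t\|^2. \tag{2}$$

The minimum exists, since $J$ is continuous and $J(X)\ge\eta_i\|x_{i,t}\|$. If all lifetimes are singletons, (2) splits into $L$ problems of the form (1).

The lifetimes are *nested* if any two are either disjoint or contained one in the other. Examples include any mixture of frozen and symbol-by-symbol sources, and aligned intervals whose lengths divide one another.

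Nested lifetimes form a forest under inclusion, with at most $2L-1$ distinct nodes. We use the following notation:

- $v^+$ is the parent of $v$.
- $\mathcal K_v=\{i:v\in\pi_i\}$ is the set of sources that have lifetime $v$.
- $w(t)$ is the smallest lifetime containing $t$.

Because each $\pi_i$ is a partition, the children of a nonleaf node partition it, so $w(t)$ is a leaf. Each source belongs to $\mathcal K_v$ for exactly one $v$ on the path from $w(t)$ to its root.

### C. Summary of the Solution

Assume nested lifetimes. Assign an $N\times N$ matrix $E_v\succeq0$ to each node and a matrix $\Lambda_{i,v}\succeq0$ to each $i\in\mathcal K_v$. Put

$$C_v=E_v+\sum_{i\in\mathcal K_v}A_i\Lambda_{i,v}A_i^T,\qquad
S_v=\begin{cases}\sum_{t\in v}b_tb_t^T,& v\text{ a leaf},\\ \sum_{c:\,c^+=v}E_c,&\text{otherwise}.\end{cases}$$

The *covering program* is

$$\min\ \sum_{v\text{ root}}\operatorname{tr}E_v+\sum_v\sum_{i\in\mathcal K_v}\eta_i^2\operatorname{tr}\Lambda_{i,v}\quad\text{subject to } C_v\succeq S_v\text{ for all }v. \tag{3}$$

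Thus each node explains part of the data by its own sources and hands the remainder $E_v$ to the slower ones. The *packing program* is

$$\max\ \sum_t b_t^TP_{w(t)}b_t\quad\text{subject to } 0\preceq P_v\preceq P_{v^+},\quad A_i^TP_vA_i\preceq\eta_i^2I\ \ (i\in\mathcal K_v), \tag{4}$$

where $P_{v^+}=I$ when $v$ is a root.

A feasible point of (3) defines a receiver. For each $t$, start with $d=b_t$ and visit the nodes from $w(t)$ up to the root. At node $v$, compute

$$\hat x_{i,t}=\Lambda_{i,v}A_i^TC_v^\dagger d\quad(i\in\mathcal K_v),\qquad d\leftarrow d-\sum_{i\in\mathcal K_v}A_i\hat x_{i,t}. \tag{5}$$

Each stage is the Wiener filter for signal covariances $\Lambda_{i,v}$ and noise covariance $E_v$, followed by cancellation. Theorem 1 in Section V establishes the following.

1) Both (3) and (4) have value $V^2$.
2) An optimal point of (3) makes (5) a solution of (2). The filters depend on the data, but the order of cancellation depends only on the lifetimes.
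3) Every solution satisfies explicit normal equations, which express orthogonality on average.
4) The zero estimate is optimal exactly when each $\eta_i$ reaches an explicit threshold.

## III. Applications to a Frozen Channel

We first illustrate the solution when all sources have the single lifetime $\{1,\dots,L\}$. Minimizing over $E$ in (3) gives

$$V^2=\min_{\Lambda_i\succeq0}\ \operatorname{tr}\Big(BB^T-\sum_iA_i\Lambda_iA_i^T\Big)_++\sum_i\eta_i^2\operatorname{tr}\Lambda_i, \tag{6}$$

where $(\cdot)_+$ is the positive part of a symmetric matrix. The receiver applies one linear filter to the whole block. For single-column sources, (6) is a convex problem in $K$ scalars, regardless of $L$.

For one snapshot and one source, the BDU estimate is a Tikhonov solution [2], [3]. For white data, the same uncertainty model selects a different classical regularizer.

*Proposition 1 (Truncated SVD):* Let $K=1$, with a single lifetime, and let $BB^T=\beta I$ with $\beta>0$. Write the SVD as $A=\sum_j\sigma_ju_jy_j^T$, where $u_1,\dots,u_N$ is an orthonormal basis and $\sigma_j=0$ for $j>\operatorname{rank}A$. Then (2) is solved by

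$$\hat X=\sum_{\sigma_j>\eta_1}\sigma_j^{-1}y_ju_j^TB.$$

*Proof:* Let $p_j=\eta_1^2/\sigma_j^2$ if $\sigma_j>\eta_1$, and $p_j=1$ otherwise. Take

$$\Lambda=\beta\sum_{\sigma_j>\eta_1}\sigma_j^{-2}y_jy_j^T,\qquad E=\beta\sum_{\sigma_j\le\eta_1}u_ju_j^T,\qquad P=\sum_jp_ju_ju_j^T.$$

These are feasible for (3) and (4), and both objectives equal $\beta\sum_jp_j$. They are therefore optimal. Since $C=\beta I$, (5) gives the stated estimate. □

The regularization in (1) does not diminish as more snapshots arrive. In (2), it disappears when the data agree with the nominal model.

*Proposition 2 (Long Blocks):* Assume a single lifetime, and assume that $A+\delta A$ has full column rank for every admissible $\delta A$. Suppose that $BB^T/L\to A\Sigma A^T+\sigma^2I$ as $L\to\infty$, with $\Sigma\succeq0$ and $\sigma>0$. Then $\hat X=W_LB$, where $W_L\to A^\dagger$.

*Proof:* See Appendix A. □

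Next let $X^s$ be obtained by minimizing (1) separately for each snapshot.

*Proposition 3 (Cost of Ignoring Lifetimes):* If $A$ has full column rank, then $J(X^s)\le\sqrt{K+1}\,V$ for any lifetimes. For every odd $K\ge5$, there is an instance with $J(X^s)>\sqrt{K-3}\,V$. It has a single lifetime, single-column sources, $A$ of full column rank, and $b_t\notin\mathcal R(A)$ for all $t$.

*Proof:* See Appendix B. □

## IV. An Equivalent Covering Problem

The lifetimes are nested throughout this section and the next.

*Lemma 1 (Duality):* Programs (3) and (4) attain their optima and have the same value.

*Proof:* With multipliers $P_v\succeq0$ for the constraints $C_v\succeq S_v$, the Lagrangian of (3) is

$$\sum_tb_t^TP_{w(t)}b_t+\sum_v\operatorname{tr}\big[E_v(P_{v^+}-P_v)\big]+\sum_v\sum_{i\in\mathcal K_v}\operatorname{tr}\big[\Lambda_{i,v}(\eta_i^2I-A_i^TP_vA_i)\big].$$

Hence (4) is the dual of (3). A strictly feasible point of (3) is given by $\Lambda_{i,v}=I$ and $E_v=S_v+I$, defined from the leaves upward. A strictly feasible point of (4) is $P_v=\epsilon^{h(v)}I$, where $h(v)\ge1$ counts the lifetimes containing $v$ and $\epsilon>0$ is small. Two strictly feasible dual SDPs have equal, attained optima [14]. □

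*Lemma 2 (Guarantee of the Receiver):* For any feasible point of (3), the estimate (5) has $J(\hat X)^2$ no larger than the objective of (3) at that point.

*Proof:* Fix any choice of the opponents. Let $A_{[v]}$ and $\delta A_{[v]}$ collect the blocks $A_i$ and $\delta A_{i,v}$ for $i\in\mathcal K_v$. Let $\Lambda_v=\mathrm{diag}\{\Lambda_{i,v}\}$, and define

$$W_v=\Lambda_vA_{[v]}^TC_v^\dagger,\qquad F_v=E_vC_v^\dagger.$$

With $D=\mathrm{diag}\{\Lambda_v,E_v\}$ and $H=[A_{[v]}\ \ I]$, we have $C_v=HDH^T$. The matrix $D^{1/2}H^TC_v^\dagger HD^{1/2}$ is an orthogonal projector, so

$$\begin{bmatrix}W_v\\F_v\end{bmatrix}C_v\begin{bmatrix}W_v\\F_v\end{bmatrix}^T=DH^TC_v^\dagger HD\preceq\begin{bmatrix}\Lambda_v&0\\0&E_v\end{bmatrix}. \tag{7}$$

Fix $t$, and let $d_v$ and $d_{v^+}$ be the values of $d$ before and after node $v$ in (5). At the leaf, $d_v=b_t\in\mathcal R(S_v)$. Whenever $d_v\in\mathcal R(S_v)\subseteq\mathcal R(C_v)$, we have

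$$d_{v^+}=(C_v-A_{[v]}\Lambda_vA_{[v]}^T)C_v^\dagger d_v=F_vd_v\in\mathcal R(E_v).$$

Since $\mathcal R(E_v)\subseteq\mathcal R(S_{v^+})$ for nonroot $v$, induction gives $d_{v^+}=F_vd_v$ along the whole path. After the root, $d=b_t-A\hat x_t$.

Define, from the roots downward,

$$M_v=M_{v^+}F_v-\delta A_{[v]}W_v,$$

with $M_{v^+}=I$ at a root. The matrix $M_v$ does not depend on $t\in v$, because it involves only perturbations that are constant on $v$. Summing the identities $M_vd_v=M_{v^+}d_{v^+}-\delta A_{[v]}W_vd_v$ along the path gives

$$M_{w(t)}b_t=b_t-(A+\delta A(t))\hat x_t. \tag{8}$$

Multiply (7) on the left by $[-\delta A_{[v]}\ \ M_{v^+}]$ and on the right by its transpose. Using $S_v\preceq C_v$ and taking traces, we obtain

$$\operatorname{tr}(M_vS_vM_v^T)\le\operatorname{tr}(M_{v^+}E_vM_{v^+}^T)+\sum_{i\in\mathcal K_v}\eta_i^2\operatorname{tr}\Lambda_{i,v}.$$

Now sum over $v$. For each nonroot node $c$, the term $\operatorname{tr}(M_{c^+}E_cM_{c^+}^T)$ occurs once on each side and cancels. By (8), the left side reduces to the total squared residual. The right side reduces to the objective of (3). □

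## V. Geometry of the Block Problem

### A. Why the Opponents Must Randomize

In [1], a regular solution is the ordinary least-squares solution for one worst-case matrix. This can fail for two snapshots.

Take $A=\mathrm{col}\{1,0\}$, $\eta_1<1$, a single lifetime, and $b_{1,2}=\mathrm{col}\{1,\pm1\}/\sqrt2$. Then $BB^T=I$, and the proof of Proposition 1 gives $V^2=1+\eta_1^2$. For every fixed admissible $\delta A$, however, the least-squares cost is $1$. No single perturbation certifies optimality.

### B. Orthogonality on Average

*Lemma 3 (Guarantee of the Opponents):* For any feasible point of (4), there is a finitely supported random choice of $\{\delta A_{i,v}\}$, with $\|\delta A_{i,v}\|\le\eta_i$, such that

$$\mathbb E\|(A+\delta A(t))x-b_t\|^2\ge b_t^TP_{w(t)}b_t\quad\text{for all }t\text{ and }x. \tag{9}$$

Moreover, for lifetimes $w\subseteq v$, $i\in\mathcal K_v$, and $j\in\mathcal K_w$,

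$$\mathbb E(A_i+\delta A_{i,v})=(I-P_v)A_i,\qquad \mathbb E\big[(A_i+\delta A_{i,v})^T(A_j+\delta A_{j,w})\big]=A_i^T(I-P_v)A_j. \tag{10}$$

*Proof:* As in Douglas's factorization lemma [15], set $G_v=(P_{v^+}^{1/2})^\dagger P_v^{1/2}$. Since $P_v\preceq P_{v^+}$, we have $G_vG_v^T\preceq I$ and $P_{v^+}^{1/2}G_v=P_v^{1/2}$.

In a full SVD of $G_v$, replace each singular value by a random sign having that value as its mean. This gives a random orthogonal matrix $\Omega_v$ with mean $G_v$. Draw these matrices independently for different nodes. With $O_{v^+}=I$ at a root, put

$$O_v=O_{v^+}\Omega_v,\qquad\delta A_{i,v}=-O_vP_v^{1/2}A_i. \tag{11}$$

Each $O_v$ is orthogonal, so $\|\delta A_{i,v}\|=\|P_v^{1/2}A_i\|\le\eta_i$.

For $w\subseteq v$, the matrix $O_v^TO_w$ is the ordered product of the $\Omega$'s on the path below $v$ down to $w$. Independence therefore gives

$$\mathbb E\,O_v=P_v^{1/2},\qquad P_v^{1/2}\,\mathbb E(O_v^TO_w)=P_w^{1/2}. \tag{12}$$

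The first identity in (10) follows at once. The second follows from

$$\mathbb E\big[(I-P_v^{1/2}O_v^T)(I-O_wP_w^{1/2})\big]=I-P_v-P_w+P_w.$$

Now take $w=w(t)$. For every $v\ni t$ and $i\in\mathcal K_v$, (12) gives

$$\mathbb E\big[(A_i+\delta A_{i,v})^TO_w\big]=A_i^TP_w^{1/2}-A_i^TP_w^{1/2}=0.$$

Consequently, the residual $r=(A+\delta A(t))x-b_t$ satisfies $\mathbb E(O_w^Tr)=-P_w^{1/2}b_t$, whatever $x$ is. Jensen's inequality yields

$$\mathbb E\|r\|^2=\mathbb E\|O_w^Tr\|^2\ge\|P_w^{1/2}b_t\|^2.\qquad\square$$

### C. Statement of the Solution

*Theorem 1 (Solution for Nested Lifetimes):* Let $A$ and $B$ be arbitrary real matrices with $N$ rows, let all $\eta_i>0$, and let the lifetimes be nested.

I) The common value of (3) and (4) is $V^2$. For any optimal point of (3), the estimate (5) solves (2).

II) Let $\{P_v\}$ be optimal for (4). Fix $t$, and let $v_i$ be the lifetime of source $i$ that contains $t$. Every solution of (2) satisfies

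$$\sum_{j=1}^KA_i^T(I-P_{v_i\cup v_j})A_j\,\hat x_{j,t}=A_i^T(I-P_{v_i})b_t,\qquad1\le i\le K. \tag{13}$$

If $A+\delta A$ has full column rank for every admissible $\delta A$, this system is nonsingular and the solution of (2) is unique.

III) Let $\Pi_v$ be the orthogonal projector onto the span of $\{b_t:t\in v\}$. Then $X=0$ solves (2) if and only if $\eta_i\ge\|\Pi_vA_i\|$ for all $i$ and all $v\in\pi_i$.

*Proof:* Let $\nu$ be the common value in Lemma 1. Lemma 2 gives $J(\hat X)^2\le\nu$. Summing (9) over $t$ gives $J(X)^2\ge\nu$ for every $X$. This proves I).

At any solution, the expected total squared residual under (11) is at most $\nu$. Hence (9) holds with equality for each $t$, and $\hat x_t$ minimizes its left side. Setting the gradient to zero gives

$$\mathbb E\Big[(A+\delta A(t))^T\big((A+\delta A(t))\hat x_t-b_t\big)\Big]=0.$$

By (10), this is (13). Its coefficient matrix is the mean of $(A+\delta A(t))^T(A+\delta A(t))$, which is positive definite under the rank assumption. This proves II).

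The zero estimate is optimal exactly when $\nu=\sum_t\|b_t\|^2$. In that case, $P_{w(t)}\preceq P_v\preceq I$ forces $P_vb_t=b_t$ for all $t\in v$. Thus $P_v\succeq\Pi_v$, and the constraints of (4) give $\|\Pi_vA_i\|\le\eta_i$. Conversely, these inequalities make $P_v=\Pi_v$ feasible, with value $\sum_t\|b_t\|^2$. This proves III). □

For one nonzero snapshot, the threshold in III) is $\|A_i^Tb\|/\|b\|$, in agreement with [1, Lemma 1].

## VI. Computing the Solution

Suppose the data are rational. We call a quantity *tractable* if it can be computed to within $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$.

For nested lifetimes, $V$ is tractable. Program (3) has polynomial size and an explicit interior point. Its sublevel sets also have explicit bounds: the objective bounds every $\Lambda_{i,v}$ and the root matrices $E_v$, and then $E_v\preceq C_{v^+}$ bounds the rest. The ellipsoid method [16] therefore finds a feasible, $\epsilon$-optimal point in polynomial time. Since Lemma 2 requires only feasibility, (5) turns this point into an estimate with $J(\hat X)^2\le V^2+\epsilon$.

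The next result shows that the inner maximization had to be bypassed, and that nesting cannot simply be dropped.

*Theorem 2 (Two Hard Problems):* Unless $\mathrm P=\mathrm{NP}$, neither of the following is tractable, even for two single-column sources, $\eta_1=\eta_2=1$, and $A$ of full column rank.

a) The cost $J(X)$ of a given $X$, when source 1 has a single lifetime, source 2 has singleton lifetimes, and $N$ is part of the input.

b) The value $V$, for any fixed $N\ge2$, when the snapshots form a square grid whose rows are the lifetimes of source 1 and whose columns are those of source 2.

*Proof:* See Appendix C. □

The pattern in b) arises on a time-frequency grid when one error is constant in time and the other is constant in frequency.

## VII. Concluding Remarks

For nested lifetimes, the block BDU problem is solved by a cheapest covering of the data and the associated cascade of Wiener filters. The single worst-case matrix of the one-snapshot theory is replaced by products of random orthogonal matrices along the forest of lifetimes.

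Three questions remain. Our reductions concern high accuracy, so they do not exclude algorithms polynomial in $1/\epsilon$. Theorem 2 does not cover every non-nested pattern, and staggered intervals are a natural case to study next. Finally, criterion (2), like (1), measures the residual; its effect on the estimation error under a perturbed channel requires a separate analysis.

## Appendix A: Proof of Proposition 2

Let $R_L=BB^T/L$, let $R\succ0$ be its limit, and put

$$f(W,R)=\max_{\delta A}\|((A+\delta A)W-I)R^{1/2}\|_F^2.$$

By Theorem 1, $\hat X=W_LB$ for a minimizer $W_L$ of $f(\cdot,R_L)$. The sequence $W_L$ is bounded for large $L$, because

$$\|(AW_L-I)R_L^{1/2}\|_F^2\le f(0,R_L)=\operatorname{tr}R_L.$$

By continuity, every limit point minimizes $f(\cdot,R)$. This function is an attained maximum of strictly convex functions, so its minimizer is unique. It remains to show that $A^\dagger$ is a minimizer.

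First, $\delta A^T\delta A\preceq A^TA$ for every admissible $\delta A$. Otherwise, $\|\delta Ax\|>\|Ax\|$ for some $x$, and some contraction $Z$ maps $\delta Ax$ to $-Ax$. Then $Z\delta A$ is admissible and $(A+Z\delta A)x=0$, a contradiction.

Let $\Pi=I-AA^\dagger$. Since $A^\dagger R\,\Pi=0$, the cross term in $\|(\delta AA^\dagger-\Pi)R^{1/2}\|_F^2$ vanishes. For a maximizing $\delta A$, we thus have

$$f(A^\dagger,R)=\operatorname{tr}(PR),\qquad P=\Pi+(\delta AA^\dagger)^T(\delta AA^\dagger).$$

Here $0\preceq P\preceq\Pi+AA^\dagger=I$ and $A_i^TPA_i=\delta A_i^T\delta A_i\preceq\eta_i^2I$. Lemma 3, applied to the columns of $R^{1/2}$, gives $f(W,R)\ge\operatorname{tr}(PR)$ for every $W$. □

## Appendix B: Proof of Proposition 3

Define

$$J_0(X)^2=\sum_t\Big(\|Ax_t-b_t\|^2+\sum_i\eta_i^2\|x_{i,t}\|^2\Big),\qquad J_1(X)^2=\sum_t\Big(\|Ax_t-b_t\|+\sum_i\eta_i\|x_{i,t}\|\Big)^2.$$

Since $n\le N$, opponent $i$ may use $\pm\eta_iU_i$ at all times, where $U_i$ has orthonormal columns. Averaging over independent signs gives $J_0\le J$. The triangle and Cauchy–Schwarz inequalities give $J\le J_1\le\sqrt{K+1}\,J_0$. As $X^s$ minimizes $J_1$, any solution $\hat X$ of (2) satisfies

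$$J(X^s)\le J_1(X^s)\le J_1(\hat X)\le\sqrt{K+1}\,V.$$

For the example, let $K=2m+1$, $\eta_i=1$, and $A=KI-\mathbf1\mathbf1^T$. Let $s_t$ run through all zero-one vectors with $m$ ones, and set $b_t=As_t$. For $x=s_t+c\mathbf1+y$ with $y\perp\mathbf1$, the cost (1) is at least

$$(K-\sqrt K)\|y\|+m|1+c|+(m+1)|c|\ \ge\ m+|c|+(K-\sqrt K)\|y\|.$$

The cost at $s_t$ is $m$, so $s_t$ is the unique minimizer. Choosing $\delta A=u\mathbf1^T$ with $\|u\|=1$ shows that $J(X^s)^2\ge Lm^2$.

The vectors $x_t'=s_t-(m/K)\mathbf1$ also fit the data exactly. By permutation symmetry and a trace computation,

$$X'X'^T=\frac{L(m+1)}{2K}\Big(I-\frac{\mathbf1\mathbf1^T}{K}\Big).$$

Since $\|\delta A\|_F^2\le K$, we get $J(X')^2\le L(m+1)/2$. Therefore

$$\frac{J(X^s)^2}{J(X')^2}\ge\frac{2m^2}{m+1}>K-3.$$

Finally, replace $A$ by $\mathrm{col}\{A,\epsilon I,0\}$ and $b_t$ by $\mathrm{col}\{b_t,0,\epsilon\}$, where the last block is one row. The rank and range conditions now hold. The minimizers of (1) remain bounded as $\epsilon\to0$, so they converge to the unique minimizers $s_t$. By continuity, the strict inequality persists for small $\epsilon>0$. Since $V\le J(X')$, the claim follows. □

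## Appendix C: Proof of Theorem 2

We use the NP-complete problem PARTITION [17]: given positive integers $a_1,\dots,a_k$, decide whether $a^T\sigma=0$ for some $\sigma\in\{\pm1\}^k$. Let $s=\sum_ja_j$, and let $e_j$ denote the standard basis vectors.

*Part a).* Let $N=k\ge2$, $h=a/s$, and $c=1+\|h\|^2\le2$. Let $r_t$ run through $\pm e_1,\dots,\pm e_N,\pm h$. Take $A=[e_1\ e_2]$, $x_t=\mathrm{col}\{1,1\}$, and $b_t=Ax_t-r_t$. Maximizing over the fast source gives

$$J(X)^2=\max_{\|\delta\|\le1}\sum_t(\|r_t+\delta\|+1)^2.$$

By convexity, we may assume $\|\delta\|=1$. With $\phi_c(z)=\sqrt{c+2z}+\sqrt{c-2z}$, it follows that

$$J(X)^2=\sum_t(\|r_t\|^2+2)+2\max_{\|\delta\|=1}g(\delta),\qquad g(\delta)=\sum_j\phi_2(\delta_j)+\phi_c(h^T\delta).$$

For $|2z|\le c$, the binomial series gives

$$\phi_c(z)=2\sqrt c\,\Big[1-\tfrac18(2z/c)^2-\tfrac5{128}(2z/c)^4-\cdots\Big],$$

and all coefficients after the first are negative. Hence $\phi_c(z)\le2\sqrt c-z^2/10$, and $\phi_2(\sqrt y)+y^2/10$ is concave on $[0,1]$. Put $\theta=\big(\sum_j(\delta_j^2-1/N)^2\big)^{1/2}$. Jensen's inequality gives

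$$g(\delta)\le g_0-\frac{\theta^2+(h^T\delta)^2}{10},\qquad g_0=N\phi_2(N^{-1/2})+2\sqrt c.$$

If a partition $\sigma$ exists, then $\delta=\sigma/\sqrt N$ attains $g_0$.

Otherwise, given a unit vector $\delta$, choose signs with $\sigma_j\delta_j\ge0$. Then $|\delta_j-\sigma_j/\sqrt N|\le\sqrt N\,|\delta_j^2-1/N|$, so

$$\frac1{s\sqrt N}\le\frac{|h^T\sigma|}{\sqrt N}\le|h^T\delta|+\sqrt N\,\theta.$$

By Cauchy–Schwarz, $\max g\le g_0-1/(10s^2N(N+1))$. Polynomially many bits of $J(X)$ therefore decide PARTITION.

*Part b).* We first encode PARTITION by linear equations among unit vectors in $\mathbb R^N$. The unknowns are $f_1,\dots,f_{N-1}$, $y_1,\dots,y_k$, and one auxiliary vector $g$ for each pair $(f,f')$ of the form $(f_p,f_q)$ with $p<q$, or $(f_p,y_j)$. The equations are

$$5g=3f+4f'\ \text{ for each pair},\qquad\sum_ja_jy_j=0.$$

Write them as $HU=0$, where $H$ is an integer matrix and the $m$ rows of $U$ are the unknowns. A partition $\sigma$ gives a solution with $f_p=e_p$ and $y_j=\sigma_je_N$.

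Conversely, suppose that $U$ has unit rows and $\|HU\|_F\le\gamma=1/(2Ns)$. For each pair,

$$24|f^Tf'|=\big|\|3f+4f'\|^2-25\big|\le\gamma(10+\gamma),$$

so $|f^Tf'|\le\gamma/2$. The Gram matrix of the $f_p$ is then at least $I/2$. The projection of each $y_j$ onto their span has squared norm at most $N\gamma^2/2$. If $e$ is a unit normal to this span, it follows that $\|y_j-\sigma_je\|\le\sqrt N\gamma$ for suitable signs $\sigma_j$. Thus $|a^T\sigma|\le\gamma(1+s\sqrt N)<1$, and $\sigma$ is a partition.

Let $\kappa=\|H\|_F^2$ and $Q=\kappa I-H^TH\succeq0$. Let $\mu$ be the maximum of $\operatorname{tr}(U^TQU)$ over matrices with unit rows. We have shown that $\mu=\kappa m$ if a partition exists, and $\mu\le\kappa m-\gamma^2$ otherwise.

Index the snapshots by $(p,q)\in\{1,\dots,m\}^2$. For a large integer $\rho$, set

$$x^\circ_{(p,q)}=\mathrm{col}\{1,Q_{pq}\},\qquad A=\rho[e_1\ e_2],\qquad B=AX^\circ.$$

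Let $\omega(X)^2=\max\sum_t\|\delta A(t)x_t\|^2$, with the maximum taken as in (2). Then $\omega$ is a seminorm and $\omega(X)\le\sqrt2\|X\|_F$. By convexity, the row perturbations $u_p$ and column perturbations $u_q'$ may be taken to be unit vectors, so

$$\omega(X^\circ)^2=\max\sum_{p,q}\|u_p+Q_{pq}u_q'\|^2=m^2+\|Q\|_F^2+2\mu.$$

The last step uses $\max\operatorname{tr}(U^TQU')=\mu$, which follows from Cauchy–Schwarz because $Q\succeq0$.

Finally, $J(X^\circ)=\omega(X^\circ)$. Replacing all perturbations by their negatives shows that

$$J(X)\ge\max\{\rho\|X-X^\circ\|_F,\ \omega(X)\}.$$

A minimizer thus lies within Frobenius distance $\omega(X^\circ)/\rho$ of $X^\circ$, and

$$(1-\sqrt2/\rho)\,\omega(X^\circ)\le V\le\omega(X^\circ).$$

For $\rho$ with sufficiently many, but polynomially many, bits, a polynomial number of bits of $V$ determines $\mu$ to within $\gamma^2/3$. This decides PARTITION. □
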